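# Asymptotically tight Unique Games hardness for maximum happy vertices with at most 2Δ+2 colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum happy vertices (MHV) problem with $k$ colors on graphs of maximum degree $\Delta$. Xu, Zhang, Goebel and Lin gave a $\frac2k$-approximation, the best known ratio for $k\le 2\Delta$, and showed that its LP relaxation allows nothing better. We determine how far this ratio can be improved when $\Delta$ is large. All our hardness results assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and hold for unit weights.

Let $a=\min\{1,\ln k/\ln\Delta\}$. As $\Delta\to\infty$, uniformly for $3\le k\le 2\Delta+2$, the best ratio of a randomized polynomial-time algorithm is
$$(1\pm o(1))\,\frac{4}{(2-a)k}.$$
In the same range it is $\frac2k(1+\Theta(a))$, which gives the order of the gain for fixed $k$ too. For $k>2\Delta$ we prove that the ratio $(1+o(1))(\lceil k/\Delta\rceil+2)/k$ cannot be achieved. Hence the known $\frac1{\Delta+1}$-approximation is asymptotically optimal when both $\Delta$ and $k/\Delta$ tend to infinity.

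## 1 Introduction

An instance of the *maximum happy vertices* (MHV) problem of Zhang and Li [22] consists of a graph $G=(V,E)$, non-negative vertex weights $w(\cdot)$, a color set $[k]=\{1,\dots,k\}$, and a coloring of some of the vertices. A vertex is *happy* when its closed neighborhood $N[v]$ is monochromatic. The task is to complete the coloring so that the happy vertices have the largest total weight, denoted by OPT. We write MHV$(k,\Delta)$ for the problem with $k$ colors and maximum degree at most $\Delta$.

Xu, Zhang, Goebel and Lin [21] obtained a $\frac2k$-approximation and a matching integrality gap. Their gap instance has one terminal for each color and one uncolored vertex for each pair of colors, so its maximum degree is only $k-1$. For their relaxation, therefore, a degree bound $\Delta\ge k-1$ is of no help. We ask how much it helps an arbitrary polynomial-time algorithm.

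We call a ratio $\alpha$ *hard* for MHV$(k,\Delta)$ if the following holds: assuming the Unique Games Conjecture (UGC) [12] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has expected ratio $\alpha$, even for unit weights. A proof of the UGC has recently been announced [17]; given that result, only the second assumption is needed.

### 1.1 Related research

Zhang and Li [22] showed that MHV is easy for two colors and NP-hard for three or more, and gave the ratios $\frac1k$ and $\Omega(\Delta^{-3})$. Zhang *et al.* [23] obtained a ratio between $\frac1{\Delta+1}$ and $\frac1\Delta$. The journal version [20] of [21] proves Unique Games-hardness of a ratio of order $\log^2k/k$.

MHV is closely related to independent set in a graph supplied with a proper $k$-coloring. For that problem Hochbaum [10] gave the ratio $\frac2k$, and Feige and Reichman [7] showed that it is optimal under the UGC. Their result transfers to MHV by subdividing the edges, but it does not control the degree.

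For independent set in bounded-degree graphs, the semidefinite rounding we use is due to Karger, Motwani and Sudan [11], and was developed further by Alon and Kahale [1] and Halperin [9]. Its limits were studied by Feige, Langberg and Schechtman [6], and related hardness results were proved by Austrin, Khot and Safra [2] and by Guruswami and Sinop [8].

Reducing the degree of a hard instance by random sampling is a standard technique; see Trevisan [18] and Lee and Manurangsi [14]. Lee, Svensson and Thiery [15] used it to prove hardness linear in the set size for set packing. Buhai *et al.* [4] sharpened the sampling for Max-Cut by showing that there are few near-optimal cuts. Our Section 4.3 is in a similar spirit.

### 1.2 Our contributions

Throughout, let
$$a=\min\Big\{1,\frac{\ln k}{\ln\Delta}\Big\},\qquad \alpha^*(k,\Delta)=\frac4{(2-a)k}.$$
Fix $\epsilon>0$ and let $\Delta$ be large in terms of $\epsilon$ only.

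Our main result is that $(1+\epsilon)\alpha^*$ is hard for every $3\le k\le2\Delta+2$ (Theorem 13). It is tight, because known rounding tools can be combined to achieve $(1-\epsilon)\alpha^*$ (Theorem 7). For example, the threshold is asymptotically $\frac4k$ at $\Delta=k$, $\frac8{3k}$ at $\Delta=k^2$, and $\frac{12}{5k}$ at $\Delta=k^3$.

When $k=\Delta^{o(1)}$, the gain over $\frac2k$ is hidden in the error term, so we determine its order separately. For an absolute constant $c>0$ and the same range of $k$, the ratio $\frac2k(1+ca)$ is achievable and $\frac2k(1+40a)$ is hard (Theorems 8 and 15).

For $k>2\Delta$ we show that $(1+\epsilon)(\lceil k/\Delta\rceil+2)/k$ is hard (Theorem 14). We do not claim a matching algorithm when $k/\Delta$ is a constant larger than $2$.

The reduction replaces each vertex of the gap instance of [21] by a family of long codes and samples the edges. The difficulty is that the optimum is only about a $1/k$ fraction of the vertices, which is too small for a union bound over all colorings. We proceed in two steps. A first-moment argument with reverse hypercontractivity shows that, locally, almost all happy vertices use very few colors. For $k\le\Delta^{1-\Omega(1)}$ they use one color, and this suffices. For larger $k$ they use polylogarithmically many. This makes a second union bound affordable, and a gadget built on a Steiner system shows that these colors together are worth no more than one.

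### 1.3 Organization

Section 2 collects the analytic tools. Section 3 gives the two algorithms. Section 4 presents the reduction and derives the hardness results, and Section 5 concludes. The three lemmas of Section 2 are proved in Appendices A–C.

## 2 Preliminaries

A *unique game* is a bipartite multigraph $(U_1,U_2,F)$ without isolated vertices, with a permutation $\pi_e$ of $[L]$ on each edge. A labeling $\Lambda$ satisfies $e=(u,v)$ if $\pi_e(\Lambda(u))=\Lambda(v)$. The *value* is the largest fraction of edges satisfied by one labeling. The UGC states that for every $\eta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\eta$ (the YES case) from value at most $\eta$ (the NO case). A random vertex of either side always means the endpoint of a uniformly random edge.

An *ensemble* is a random vector in $\mathbb R^n$ with mean zero and identity covariance that is finitely supported or standard Gaussian. A *multi-affine* polynomial in vectors $X_1,\dots,X_L\in\mathbb R^n$ has the form
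$$P=\sum_{\sigma\in\{0,\dots,n\}^L}c_\sigma\prod_{l}X_{l,\sigma_l},\qquad X_{l,0}=1.$$
Put $\|P\|^2=\sum c_\sigma^2$. The *degree-$d$ influence* of $l$ is the sum of $c_\sigma^2$ over those $\sigma$ with $\sigma_l\ne0$ and at most $d$ non-zero entries. We call $P$ *$(d,\tau)$-regular* if all these influences are at most $\tau$.

**Theorem 1** (invariance principle [16, Section 3])**.** *Fix ensembles $X,X'$ in $\mathbb R^n$, $\kappa\in(0,1)$ and $\xi>0$. There are $d,\tau$ such that for every $L$, every $(d,\tau)$-regular $P$ with $\|P\|\le1$, and every $1$-Lipschitz $\psi$,*
$$\big|\mathbb E\,\psi(P(\kappa X_1,\dots,\kappa X_L))-\mathbb E\,\psi(P(\kappa X'_1,\dots,\kappa X'_L))\big|\le\xi,$$
*where the $X_l$ and $X'_l$ are independent copies of $X$ and $X'$.*

This form follows from the one for bounded degree and smooth $\psi$: drop the terms of degree above $d$, which costs $\kappa^d$ in $L^2$, and mollify $\psi$.

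Let $U_\varrho h(g)=\mathbb E\,h(\varrho g+\sqrt{1-\varrho^2}\,g')$ be the Gaussian noise operator.

**Theorem 2** (reverse hypercontractivity [3])**.** *If $h\ge0$, $p>1$, $s>0$ and $\varrho^2(1+s)\le1-1/p$, then under the standard Gaussian measure $\mathbb E[(U_\varrho h)^{-s}]\le(\mathbb E\,h^{1/p})^{-ps}$.*

Fix $\beta\in(0,\frac12)$. Let $B$ be a set of at least two colors with $|B|\beta\le1$, and let $i\in B$. The distribution $\mathcal C_{B,i}$ on pairs $(z,x)\in\{0,1\}\times B$ is defined as follows. The color $x$ is uniform in $B$. If $x=i$, then $z=1$ with probability $|B|\beta$; otherwise $z=0$. Thus $\Pr[z=1]=\beta$, and $z=1$ forces $x=i$.

Let $e_j$, $j\in B$, be the unit vectors of a regular simplex centered at the origin of $\mathbb R^{|B|-1}$. They satisfy $\sum_je_je_j^{\mathsf T}=\frac{|B|}{|B|-1}\mathrm{Id}$. Put
$$\bar z=\frac{z-\beta}{\sqrt{\beta(1-\beta)}},\qquad\chi(x)=\sqrt{|B|-1}\;e_x,\qquad\rho^2=\frac{\beta(|B|-1)}{1-\beta}.$$
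Both $\bar z$ and $\chi(x)$ are ensembles, and a direct calculation gives
$$\mathbb E[\bar z\mid x]=\rho\langle\chi(x),e_i\rangle,\qquad\mathbb E[\chi(x)\mid z]=\rho\,\bar z\,e_i.\tag{1}$$
A function on $\{0,1\}^L$ or $B^L$ is a unique multi-affine polynomial in the $\bar z_l$ or the $\chi(x_l)$, respectively. We call the function regular if its polynomial is.

The first lemma is the standard decoding step, as in [13].

**Lemma 3.** *Let a unique game have value at most $\eta$. Give each vertex on one side a $[0,1]$-valued function, all on $\{0,1\}^L$ or all on $B^L$. Give each vertex on the other side the average of the functions across its edges, with coordinates renamed by the edge permutations. The average at a random vertex fails to be $(d,\tau)$-regular with probability at most $4d\eta/\tau^2$.*

The second lemma says that the conditional expectation of a regular function is rarely small.

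**Lemma 4.** *Let $|B|=2$, $p>1$, $s>0$ and $\zeta\in(0,1)$, and suppose $\frac{\beta}{1-\beta}(1+s)<1-\frac1p$. There are $d,\tau$, independent of $L$, with the following property. If $\nu:\{0,1\}^L\to[0,1]$ is $(d,\tau)$-regular with mean $\mu\ge\zeta$, and $A(x)=\mathbb E[\nu(z)\mid x]$ under $\mathcal C_{B,i}^{\otimes L}$, then*
$$\mathbb E\big[\max\{A(x),\zeta\}^{-s}\big]\le\mu^{-ps}+\zeta.$$

A *Steiner system* $S(2,R,k)$ is a family of $R$-subsets of $[k]$, called *blocks*, such that every pair of colors lies in exactly one block. Each color lies in $\frac{k-1}{R-1}$ blocks. By Wilson's theorem [19], for fixed $R$ such a system exists for all large $k\equiv1\pmod{R(R-1)}$.

**Lemma 5.** *Fix a system $S(2,R,k)$, $\beta<\frac1{R+1}$ and $\zeta>0$. There are $d,\tau$, independent of $L$, with the following property. For each block $B$, let $f_{B,i}:B^L\to[0,1]$, $i\in B$, be $(d,\tau)$-regular functions with sum $1$. Let $g_{B,i}(z)=\mathbb E[f_{B,i}(x)\mid z]$ under $\mathcal C_{B,i}^{\otimes L}$. Then for every $H\subseteq[k]$,*
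$$\sum_{i\in H}\mathbb E_z\prod_{B\ni i,\ |B\cap H|\ge2}g_{B,i}(z)\le1+\zeta.$$

## 3 Approximation algorithms for the MHV problem

We first rewrite MHV as an independent set problem. The *conflict graph* $K$ has a node $(v,i)$ of weight $w(v)$ whenever no vertex of $N[v]$ is pre-colored differently from $i$. Nodes $(u,i)$ and $(v,j)$ are adjacent if $i\ne j$ and $N[u]\cap N[v]\ne\emptyset$. An independent set is exactly a set of vertices, with colors, that can be made happy together. So OPT is the maximum weight of an independent set of $K$.

The nodes of each color form an independent set, and $K$ has maximum degree at most $k(\Delta^2+1)$. For an induced subgraph of $K$ we use the following relaxation:
$$\begin{aligned}\text{maximize}\quad&\sum_qw_qx_q&&&&\text{(SDP-MHV)}\\\text{subject to}\quad&\|b_0\|=1,\\&x_q=\|b_q\|^2=\langle b_0,b_q\rangle&&\text{for every node }q,\\&\langle b_q,b_{q'}\rangle=0&&\text{for every edge }qq'.\end{aligned}$$
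Bessel's inequality gives $x_q+x_{q'}\le1$ on every edge. As usual, we suppress the arbitrarily small error in solving the program. Let $\overline\Phi$ denote the standard Gaussian upper tail.

**Lemma 6** (after [11, 1, 9])**.** *Suppose the subgraph has maximum degree at most $D$. Let $0<\beta<\frac12$ and $t>0$, and let $S$ be a set of nodes with $x_q\ge\beta$. One can sample an independent subset of $S$ that contains each node of $S$ with probability at least*
$$\overline\Phi(t)-D\exp\Big(-t^2\frac{1-\beta}{1-2\beta}\Big).$$

*Proof.* Let $n_q$ be the unit vector in the direction of $b_q-x_qb_0$. If $x_q=1$, then $q$ has no neighbor in $S$ and any unit vector will do. On an edge inside $S$,
$$\langle n_q,n_{q'}\rangle=-\sqrt{\frac{x_qx_{q'}}{(1-x_q)(1-x_{q'})}}\le-\frac\beta{1-\beta},$$
so $\|n_q+n_{q'}\|^2\le2(1-2\beta)/(1-\beta)$. Draw a standard Gaussian vector $g$, mark $q\in S$ if $\langle g,n_q\rangle\ge t$, and keep the marked nodes with no marked neighbor. Both ends of an edge are marked only if $\langle g,n_q+n_{q'}\rangle\ge2t$. The Gaussian tail bound and a union bound finish the proof. ∎

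Call $v$ *free* if $N[v]$ contains no pre-colored vertex. Let $K_0$ be obtained from $K$ by deleting the nodes of the free vertices. Every vertex has at most one node in $K_0$, so $K_0$ has maximum degree at most $\Delta^2$. Fix a small $\gamma>0$.

> **Algorithm SR**
> 1. If $a<5\gamma$, run the $\frac2k$-approximation of [21] and stop.
> 2. Solve (SDP-MHV) on $K_0$. Put $\beta=\frac{2-a}4+\gamma$ and $S=\{q:x_q\ge\beta\}$.
> 3. Apply Lemma 6 to $S$, with $t$ defined by $e^{-t^2/2}=\Delta^{\gamma-a}$.
> 4. Return the better of this independent set and the heaviest color class of $K$.

In Step 1 the ratio is $(1-\frac a2)\alpha^*\ge(1-3\gamma)\alpha^*$. Otherwise put $\theta=\Delta^{\gamma-a}$. Since $1-2\beta=(a-4\gamma)/2$, the subtracted term in Lemma 6 is
$$\Delta^2\theta^{1+1/(1-2\beta)}=\theta\,\Delta^{2-2(a-\gamma)/(a-4\gamma)}\le\theta\Delta^{-6\gamma}.$$
For large $\Delta$ we have $1\le t\le\sqrt{2\ln\Delta}$ and $\overline\Phi(t)\ge\theta/(6t)$. Each node of $S$ is therefore chosen with probability at least $\Delta^{\gamma/2-a}\ge\Delta^{\gamma/2}/k$.

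Let $W_f$ be the weight of the free vertices and $W_0$ the weight of $K_0$. Every color class contains a node of every free vertex. The expected value ALG of the output thus satisfies
$$\mathrm{ALG}\ge W_f+W_0/k\qquad\text{and}\qquad\mathrm{ALG}\ge\Delta^{\gamma/2}w(S)/k.$$
Since $k\ge\Delta^{5\gamma}$, we have $\beta k\ge1$, and so
$$\mathrm{OPT}\le W_f+\beta W_0+w(S)\le k\,(\beta+\Delta^{-\gamma/2})\,\mathrm{ALG}.$$
Taking $\gamma$ small yields the first algorithmic result.

**Theorem 7.** *For every $\epsilon>0$, all $\Delta\ge\Delta_0(\epsilon)$ and all $k\ge3$, MHV$(k,\Delta)$ has a randomized polynomial-time $(1-\epsilon)\alpha^*(k,\Delta)$-approximation.*

The next theorem gives a gain even when $a$ is very small.

**Theorem 8.** *There are absolute constants $c>0$ and $\Delta_0$ such that, for $\Delta\ge\Delta_0$ and $3\le k\le2\Delta+2$, MHV$(k,\Delta)$ has a randomized polynomial-time $\frac2k(1+ca)$-approximation.*

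*Proof.* By the theorem of Nemhauser and Trotter [5], we may pass, in polynomial time and with no loss in the ratio, to an induced subgraph of $K$ on which the all-$\frac12$ vector is optimal for the edge LP. Let $W$ be its total weight. Every independent set of this subgraph weighs at most as much as its neighborhood, and hence at most $W/2$.

Define $t>0$ by $\overline\Phi(t)=1.4/k$. Then $t^2\ge c_1\ln k$ for an absolute $c_1\in(0,1)$. Put $\delta=c_1a/500$ and solve (SDP-MHV). If its value is at most $(\frac12-\delta)W$, the heaviest color class has ratio at least $\frac2k(1+2\delta)$.

Otherwise, for $\theta\in[\frac12,1]$ let $H_\theta=\{q:x_q>\theta\}$ and $L_\theta=\{q:x_q<1-\theta\}$. The set $H_\theta$ is independent and all its neighbors lie in $L_\theta$, so $w(L_\theta)\ge w(H_\theta)$. Moreover,
$$\int_{1/2}^1\big(w(L_\theta)-w(H_\theta)\big)\,d\theta=\frac W2-\sum_qw_qx_q<\delta W.$$
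So we can find $\theta\le\frac12+20\delta$ at which the integrand is at most $W/20$. Let $S$ consist of the nodes outside $H_\theta\cup L_\theta$. Then $2w(H_\theta)+w(S)\ge0.95W$.

Apply Lemma 6 to $S$ with $\beta=\frac12-20\delta$ and $D=\Delta^4$. The subtracted term is at most $\Delta^4e^{-t^2/(80\delta)}\le\Delta^{-2}\le0.1/k$. Adding $H_\theta$ to the sampled set gives an independent set of expected weight at least
$$w(H_\theta)+\frac{1.3}kw(S)\ge\frac{1.3}k\cdot0.95\,W.$$
The ratio in this case is at least $2.4/k$. ∎

## 4 Hardness of the MHV problem

### 4.1 The reduction

The reduction has rational parameters $\beta\in(0,\frac12)$ and $\gamma\in(0,\frac1{10}]$. It uses a family of color sets, called *groups*. In the *basic* version the groups are all pairs of colors. In the *extended* version we also include the blocks of a system $S(2,R,k)$, and we require
$$R\ge3,\qquad\beta<\frac1{R+1},\qquad\frac{k-1}{R-1}\le(1-2\gamma)\Delta.\tag{2}$$

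Once $k$ and $\Delta$ are fixed, we choose $(d,\tau)$ to serve the applications of Lemmas 4 and 5 below. We then choose $\eta\le\Delta^{-4}$ with $4k^2d\eta/\tau^2\le\Delta^{-3}$, and take a unique game with this $\eta$. In the NO case, Lemma 3 shows that for any $k^2$ families of functions, all the averages at a random vertex are regular except with probability $\Delta^{-3}$.

For a group $B$ and $i\in B$, the *$(B,i)$-experiment* draws a uniform edge $e=(u,v)$ and then, independently for each $l\in[L]$, draws $(z_l,x_{\pi_e(l)})\sim\mathcal C_{B,i}$. Each of the strings $z$ and $x$, taken alone, is independent of $e$. The law of $(u,z)$ does not depend on $(B,i)$, and the law of $(v,x)$ does not depend on $i$.

Let $M\ge\Delta^2|F|$ be a constant multiple of $|F|$, chosen so that all counts below are integers and all probabilities are at most $1$. We build a unit-weight instance as follows, making all random choices independently.

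- For each color $i$ and each $(u,z)$, create $M\Pr[u,z]$ vertices pre-colored $i$. They are the *requests* of color $i$ and type $(u,z)$. Each color has $M$ requests.
- For each group $B$ and each $(v,x)\in U_2\times B^L$, create $N_B\Pr[v,x]$ uncolored vertices. They are the *elements* of $B$ of type $(v,x)$. Here $N_B=4\gamma M/k$ for a pair and $N_B=2RM/\Delta$ for a block.
- For a request $q$ of color $i$ and type $(u,z)$ and a group $B\ni i$, define a distribution $D_{q,B}$ on the elements of $B$: draw $(v,x)$ from the $(B,i)$-experiment conditioned on $(u,z)$, and take a uniform element of that type.
- If $B$ is a pair, join $q$ to each element $y$ of $B$ with probability $\frac{\gamma\Delta}kD_{q,B}(y)$. If $B$ is a block, join $q$ to one element drawn from $D_{q,B}$. Call the resulting graph $G_0$.
- Delete every request that, in $G_0$, has degree above $\Delta$ or has a neighbor of degree above $\Delta-2$. Then place each element in a triangle with two new vertices pre-colored $1$ and $2$.

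The final graph has maximum degree at most $\Delta$, and only requests can be happy. Call a set $I$ of requests *compatible* if no element of $G_0$ has two neighbors in $I$ of different colors. The happy vertices of any coloring form a compatible set, and subsets of compatible sets are compatible. To prove an upper bound below $2M$ on OPT, it therefore suffices to consider compatible sets with $|I|\le2M$.

For a set $I$ of requests, let $\nu_i(u,z)$ be the fraction of the requests of color $i$ and type $(u,z)$ that lie in $I$. For an element $y$ of $B$ of type $(v,x)$, Bayes' rule gives
$$\sum_{q\in I\text{ of color }i}D_{q,B}(y)=\frac M{N_B}\,\mathbb E[\nu_i(u,z)\mid v,x],\tag{3}$$
where the expectation refers to the $(B,i)$-experiment.

**Lemma 9.** *Let $\Delta$ be large in terms of $\gamma$. In the YES case, $\mathrm{OPT}\ge(\beta-\frac1\Delta)kM$ with probability at least $1-\frac1\Delta$.*

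*Proof.* By (3), every element has expected degree $\Delta/2$ in $G_0$. A request has at most $(1-2\gamma)\Delta$ neighbors in blocks, and at most $\gamma\Delta$ expected neighbors in pairs. Apply the Chernoff bound to its degree and then, conditioned on its edges, to the degrees of its neighbors. The request is deleted with probability $e^{-\Omega(\gamma\Delta)}$.

Let $\Lambda$ satisfy a $1-\eta$ fraction of the edges, and give every element of type $(v,x)$ the color $x_{\Lambda(v)}$. Exactly $\beta kM$ requests have $z_{\Lambda(u)}=1$. For such a request of color $i$, a satisfied edge $e$ forces $x_{\Lambda(v)}=i$. Its expected number of differently colored neighbors is thus at most $\Delta\Pr[e\text{ is violated}\mid u]$.

The expected number of these requests that are deleted or unhappy is at most $(\Delta\eta+e^{-\Omega(\gamma\Delta)})kM\le kM/\Delta^2$. Markov's inequality completes the proof. ∎

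### 4.2 A compatible set uses few colors

Given $I$, let $A_{ij}(v,x)=\mathbb E[\nu_i(u,z)\mid v,x]$ in the $(\{i,j\},i)$-experiment. Define
$$\varphi(t)=\min\{\Delta t,\Delta^2t^2\},\qquad\Psi(I)=\sum_{i<j}\mathbb E_{v,x}\,\varphi\big(\min\{A_{ij}(v,x),A_{ji}(v,x)\}\big).$$
The number $\Psi(I)$ does not depend on the random edges.

**Lemma 10.** *With probability at least $1-k^{-M}$, every compatible set $I$ with $|I|\le2M$ satisfies*
$$\Psi(I)\le\frac{80}\gamma\,k\ln k.\tag{4}$$

*Proof.* Fix $I$ and an element of $\{i,j\}$ of type $(v,x)$. Put $t=\frac\Delta4\min\{A_{ij},A_{ji}\}$. By (3), for each of the two colors the element has at least $t$ expected neighbors in $I$ of that color. So it has neighbors in $I$ of both colors with probability at least $(1-e^{-t})^2$. We have
$$1-(1-e^{-t})^2\le\exp\big(-\tfrac14\min\{t,t^2\}\big).$$
Indeed, for $t\le1$ use $1-e^{-t}\ge t/2$, and for $t\ge1$ bound the left side by $2e^{-t}$.

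Also $\min\{t,t^2\}\ge\frac1{16}\varphi(\min\{A_{ij},A_{ji}\})$. The edges at different pair elements are independent, so
$$\Pr[I\text{ is compatible}]\le\exp\Big(-\frac{4\gamma M}k\cdot\frac{\Psi(I)}{64}\Big).$$
If (4) fails, this is at most $k^{-5M}$. There are at most $(ek/2)^{2M}\le k^{4M}$ sets of size at most $2M$. ∎

Put $\mu_{u,i}=\mathbb E_z\nu_i(u,z)$ for $u\in U_1$, and $\mu_{v,i}=\mathbb E[\mu_{u,i}\mid v]$ for $v\in U_2$. Then
$$|I|/M=\mathbb E_u\sum_i\mu_{u,i}=\mathbb E_v\sum_i\mu_{v,i}.\tag{5}$$
Let $\bar\nu_{v,i}$ be the average at $v$ of the functions $\nu_i(u,\cdot)$, in the sense of Lemma 3. Its mean is $\mu_{v,i}$, and $A_{ij}(v,x)=\mathbb E[\bar\nu_{v,i}(z)\mid x]$ under $\mathcal C_{\{i,j\},i}^{\otimes L}$. Call $v$ *good* if all the $\bar\nu_{v,i}$ are regular. In the NO case, $v$ is good with probability at least $1-\Delta^{-3}$.

Let $T(m)$ be the expectation over $v$ of the sum of all but the $m$ largest of $\mu_{v,1},\dots,\mu_{v,k}$.

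**Lemma 11.** *Suppose that*
$$p>\frac{1-\beta}{1-2\beta}\qquad\text{and}\qquad k^{2p-1}\le\Delta^{2-\gamma}.\tag{6}$$
*There are $C,c>0$, depending only on $\beta,\gamma,p$, such that in the NO case every $I$ satisfying (4) has, for all $m\ge1$,*
$$T(m)\le C\Big(\frac{k\ln k}\Delta\Big)^{1/p}\Big(\sum_{r=m}^kr^{-1/(p-1)}\Big)^{1-1/p}+C\Delta^{-c}.$$

*Proof.* The first condition says that $\frac\beta{1-\beta}<1-\frac1p$, so Lemma 4 applies with some $s=s(\beta,p)>0$. Put $c_0=8^{-1/s}$ and $\zeta=c_0\Delta^{-3p}$. If $v$ is good and $\mu_{v,i}\ge\Delta^{-3}$, then Markov's inequality gives
$$\Pr_x[A_{ij}<c_0\mu_{v,i}^p]\le(c_0\mu_{v,i}^p)^s\cdot2\mu_{v,i}^{-ps}=\tfrac14.$$
If also $\mu_{v,j}\ge\Delta^{-3}$, then with probability at least $\frac12$ both $A_{ij}$ and $A_{ji}$ are at least $c_0\min\{\mu_{v,i},\mu_{v,j}\}^p$.

Replace $\mu_{v,i}$ by $0$ when $v$ is not good or $\mu_{v,i}<\Delta^{-3}$. Since $k\le\Delta^2$, this changes $T(m)$ by at most $2/\Delta$. Let $\lambda_{v,1}\ge\dots\ge\lambda_{v,k}$ be the resulting numbers in sorted order. The $r$-th is the minimum of $r-1$ pairs, and $\varphi(c_0t)\ge c_0^2\varphi(t)$. Hence (4) implies
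$$\mathbb E_v\sum_{r=2}^k(r-1)\min\{\Delta\lambda_{v,r}^p,\ \Delta^2\lambda_{v,r}^{2p}\}=O(k\ln k).$$

For $h\in\{1,2\}$, consider the pairs $(v,r)$ with $r>m$ at which the minimum equals $\Delta^h\lambda_{v,r}^{hp}$. By Hölder's inequality with exponent $hp$, they contribute to $T(m)$ at most
$$O\Big(\frac{k\ln k}{\Delta^h}\Big)^{1/(hp)}\Big(\sum_{r=m}^kr^{-1/(hp-1)}\Big)^{1-1/(hp)}.$$
For $h=1$ this is the first term of the claim. For $h=2$ the sum is $O(k^{(2p-2)/(2p-1)})$, so the contribution is $O(k^{2p-1}\ln k/\Delta^2)^{1/(2p)}$. By (6), this is $O(\Delta^{-c})$. ∎

Suppose now that $\beta,\gamma,p$ are fixed, (6) holds and $k\le\Delta^{1-\gamma}$. We have
$$\sum_{r\le k}r^{-1/(p-1)}\le(1+\ln k)\max\{1,k^{(p-2)/(p-1)}\},$$
and (6) gives $k^{p-1}\le\Delta^{1-\gamma/2}$. Therefore
$$T(1)\le O(\ln\Delta)\Big(\frac{\max\{k,k^{p-1}\}}\Delta\Big)^{1/p}+O(\Delta^{-c})=o(1).$$
By (5), $|I|/M\le1+T(1)$. So for $k\le\Delta^{1-\gamma}$, in the NO case the basic version satisfies
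$$\mathrm{OPT}\le(1+\gamma)M\quad\text{with probability }1-o(1).\tag{7}$$

### 4.3 Few colors are worth at most one

When $k$ is comparable to $\Delta$, Lemma 11 no longer makes $T(1)$ small. This is where the blocks are used.

**Lemma 12.** *Fix $\beta,\gamma,R$ and $p\le\frac32$, and suppose that (2) and (6) hold. As $\Delta\to\infty$, the extended version satisfies (7) in the NO case.*

*Proof.* Let $m=\lceil\ln^4\Delta\rceil$. A *pattern* consists of:

- a set $H_v$ of at most $m^{10}$ colors for each $v\in U_2$;
- a set $H_u$ of at most $m$ colors for each $u\in U_1$, such that $\Pr[i\notin H_v\mid u]\le m^{-3}$ for all $i\in H_u$;
- a color $\sigma(y)\in B$ for each *contested* element $y$, meaning an element of a block $B$ whose type $(v,x)$ has $|B\cap H_v|\ge2$.

A request of color $i$ and type $(u,z)$ *fits* the pattern if $i\in H_u$ and $\sigma(y)=i$ for all its contested neighbors $y$ in $G_0$.

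*Step 1: most of a compatible set fits one pattern.* Let $I$ be compatible and satisfy (4). Take $H_v$ to be the $m^{10}$ colors with the largest $\mu_{v,i}$, or all colors if there are fewer. Define $H_u$ provisionally as the $m$ colors with the largest $\mu_{u,i}$.

For every edge $(u,v)$, this choice captures at least as much of $\sum_i\mu_{u,i}$ as the top $m$ colors of $v$ do. Averaging over edges, at most $T(m)M$ requests of $I$ have their color outside $H_u$.

Now remove from $H_u$ the colors with $\Pr[i\notin H_v\mid u]>m^{-3}$. The number of further requests lost is at most
$$m^3M\,\mathbb E_{(u,v)}\sum_{i\notin H_v}\mu_{u,i}=m^3\,T(m^{10})\,M.$$
Let $\sigma(y)$ be the common color of the neighbors of $y$ in $I$, or any color of its block if there are none. Every request of $I$ that was not lost fits this pattern.

Since $k\le R\Delta$ and $p\le\frac32$, Lemma 11 gives $T(n)=O(n^{-1/3}\ln\Delta+\Delta^{-c})$ for all $n$. Hence $T(m)+m^3T(m^{10})=o(1)$, and only $o(M)$ requests are lost.

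*Step 2: there are few patterns.* The set of patterns does not depend on the random edges. For each $v$, at most $m^{20}$ blocks meet $H_v$ twice, so at most $2Rm^{20}M/\Delta$ elements are contested. Also $|U_1|+|U_2|\le2M/\Delta^2$. The number of patterns is thus at most
$$2^{2kM/\Delta^2}\,R^{2Rm^{20}M/\Delta}=e^{o(M)}.$$

*Step 3: few requests fit a fixed pattern.* Extend $\sigma$ arbitrarily to all block elements, keeping $\sigma(y)\in B$. Let $f_{v,B,i}(x)$ be the fraction of the elements of $B$ of type $(v,x)$ with $\sigma(y)=i$. Let $\bar f_{u,B,i}$ be the average of these functions at $u$, and put $g_{u,B,i}(z)=\mathbb E[\bar f_{u,B,i}(x)\mid z]$.

Consider a request of color $i\in H_u$ and type $(u,z)$, and a block $B\ni i$ with $|B\cap H_u|\ge2$. There are at most $m$ such blocks. The neighbor of the request in $B$ has $\sigma$-color $i$ with probability $g_{u,B,i}(z)$, and is uncontested with probability at most $2m^{-3}$. The blocks are sampled independently, so the request fits with probability at most
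$$\prod_B\min\{1,\ g_{u,B,i}(z)+2m^{-3}\}\le\prod_Bg_{u,B,i}(z)+2m^{-2}.$$

There are at most $k^2$ pairs $(B,i)$. So with probability at least $1-\Delta^{-3}$ over $u$, all the $\bar f_{u,B,i}$ are regular, and Lemma 5 applies with $H=H_u$ and $\zeta=\gamma/8$. The expected number of fitting requests is at most
$$\big(1+\gamma/8+2/m+m\Delta^{-3}\big)M\le(1+\gamma/4)M.$$
Different requests fit independently. By the Chernoff bound, more than $(1+\gamma/2)M$ fit with probability $e^{-\Omega(\gamma^2M)}$.

By Step 2, with probability $1-o(1)$ this happens for no pattern. Lemma 10 and Step 1 now give (7). ∎

### 4.4 The inapproximability results

By Lemma 9, whenever (7) holds every ratio larger than
$$\frac{1+\gamma}{(\beta-1/\Delta)\,k}\tag{8}$$
is hard. Indeed, a constant number of runs of such an algorithm would distinguish the YES case from the NO case. A hard ratio also remains hard when colors are added: each new color can be put on one end of an isolated edge whose other end is pre-colored $1$.

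We record one consequence of Lemma 12. Fix $R\ge3$ and $\epsilon'>0$. For large $\Delta$,
$$(1+\epsilon')\frac{R+1}k\ \text{ is hard whenever }\ \sqrt\Delta\le k\le(R-1)\Delta+2.\tag{9}$$
To see this, take $\gamma$ small in terms of $R$ and $\epsilon'$. Put $\beta=\frac1{R+1}-\gamma$, and define $p<\frac32$ by $2p-1=\frac2{1+2\gamma}$. By Wilson's theorem, a system $S(2,R,k')$ exists for some $k'$ with $(1-4\gamma)k\le k'\le(1-3\gamma)k$, and (2) holds for $k'$.

The first condition of (6) is equivalent to $2p-1>\frac1{1-2\beta}$, which holds because $1-2\beta\ge\frac12+2\gamma$. The second holds because $(R\Delta)^{2/(1+2\gamma)}\le\Delta^{2-\gamma}$ for large $\Delta$. Lemma 12 and (8), with $k'$ colors, give (9).

**Theorem 13.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\epsilon>0$, all $\Delta\ge\Delta_0(\epsilon)$ and all $3\le k\le2\Delta+2$, unit-weight MHV$(k,\Delta)$ has no randomized polynomial-time $(1+\epsilon)\alpha^*(k,\Delta)$-approximation.*

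*Proof.* Take $\gamma$ small in terms of $\epsilon$. If $k>\Delta^{1-\gamma}$, then $\alpha^*\ge\frac4{(1+\gamma)k}$, and we use (9) with $R=3$.

Otherwise choose an integer multiple $\beta$ of $\gamma$ with
$$\frac{2-a}4-2\gamma<\beta\le\frac{2-a}4-\gamma,$$
and define $p$ by $2p-1=\frac1{1-2\beta-\gamma}$. The first condition of (6) holds. Since $1-2\beta-\gamma\ge\frac a2+\gamma$, we also have
$$k^{2p-1}\le\Delta^{2a/(a+2\gamma)}\le\Delta^{2-\gamma}.$$
Only finitely many pairs $(\beta,p)$ occur, so (7) holds uniformly in $k$. The ratio (8) is $(1+O(\gamma))\alpha^*$. ∎

**Theorem 14.** *Under the same assumptions, for every $\epsilon>0$, all $\Delta\ge\Delta_0(\epsilon)$ and all $k>2\Delta$, unit-weight MHV$(k,\Delta)$ has no randomized polynomial-time approximation of ratio $(1+\epsilon)(\lceil k/\Delta\rceil+2)/k$.*

*Proof.* We may assume $\epsilon\le1$. Put $h=\lceil6/\epsilon\rceil$. For $k\le h\Delta$, use (9) with $R=\lceil k/\Delta\rceil+1$, which takes finitely many values. For $k>h\Delta$, use (9) with $h\Delta$ colors and $R=h+1$. It gives the hard ratio $(1+\frac\epsilon3)\frac{h+2}{h\Delta}\le\frac{1+\epsilon}\Delta$. ∎

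For the last theorem, $\beta$ approaches $\frac12$ as $\Delta$ grows. This is permitted because the bounds in Lemmas 9 and 10 do not depend on $\beta$.

**Theorem 15.** *Under the same assumptions, for all sufficiently large $\Delta$ and all $3\le k\le2\Delta+2$, unit-weight MHV$(k,\Delta)$ has no randomized polynomial-time $\frac2k(1+40a)$-approximation.*

*Proof.* Since $\alpha^*\le\frac2k(1+a)$, the case $a>\frac1{100}$ follows from Theorem 13 with $\epsilon=\frac1{10}$.

Let $a\le\frac1{100}$. Use the basic version with $\gamma=\frac1{10}$ and $\beta=\frac12-\delta$, for a rational $\delta\in[12a,13a]$. Since $\frac{1-2\delta}{1+2\delta}<\frac{1-\delta}{1+\delta}$, Lemma 4 applies with $s=1/p=\delta$ and $\zeta=\Delta^{-1/4}$. Note that $\zeta^{-\delta}\ge k^3\ge k^2+1$.

In the NO case, let $I$ satisfy (4), and put $c_{ij}(v)=\Pr_x[A_{ij}>\zeta\text{ and }A_{ji}>\zeta]$. As $\varphi(\zeta)=\Delta^{3/4}$,
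$$\mathbb E_v\sum_{i<j}c_{ij}(v)\le800\,\Delta^{-3/4}k\ln k.$$

Let $v$ be good, let $i$ maximize $\mu_{v,i}$, and write $\mu=\mu_{v,i}$. If $\mu\le1/k$, then $\sum_j\mu_{v,j}\le1$. Otherwise $\mu\ge\zeta$. The variable $\max\{A_{ij},\zeta\}^{-\delta}-1$ is non-negative, so Lemma 4 and Markov's inequality give
$$\Pr_x[A_{ij}\le\zeta]\le\frac{1/\mu-1+\zeta}{k^2}\le\frac{1-\mu}k+\zeta.$$
For each $j\ne i$ it follows that
$$\mu_{v,j}=\mathbb E_xA_{ji}\le\zeta+c_{ij}(v)+\Pr_x[A_{ij}\le\zeta]\le\frac{1-\mu}k+2\zeta+c_{ij}(v).$$
Summing over $j$ and using (5),
$$|I|/M\le1+2k\zeta+800\,\Delta^{-3/4}k\ln k+k\Delta^{-3}\le1+\Delta^{-1/5}.$$

By Lemmas 9 and 10, every ratio above
$$\frac2k\cdot\frac{1+\Delta^{-1/5}}{1-26a-2/\Delta}$$
is hard. Since $1/\ln\Delta\le a\le\frac1{100}$, this is less than $\frac2k(1+40a)$ for large $\Delta$. ∎

Theorem 13 with $k=2\Delta$, followed by adding colors, shows that $(2+o(1))/\Delta$ is hard for all $k\ge2\Delta$. Comparing our bounds with the earlier ratios gives the following.

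**Corollary 16.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\Delta\to\infty$ with $k=k(\Delta)\ge3$.*

1. *The ratio $\max\{\frac2k,\frac1{\Delta+1}\}$ can be improved by a factor of at most $2+o(1)$. The factor $2-o(1)$ is attained for $\Delta^{1-o(1)}\le k\le2\Delta+2$.*
2. *The ratio $\frac2k$ is asymptotically optimal if and only if $k=\Delta^{o(1)}$.*
3. *The ratio $\frac1{\Delta+1}$ is asymptotically optimal if $k/\Delta\to\infty$.*

## 5 Conclusions

Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determined the leading constant of the approximation threshold of MHV for large $\Delta$ and all $3\le k\le2\Delta+2$. A degree bound improves the ratio $\frac2k$ by the factor $\frac2{2-a}$, up to lower-order terms, although the LP has integrality gap $\frac2k$ already at degree $k-1$.

Three questions remain. The first is the exact constant when $k/\Delta$ tends to a limit larger than $2$. The second is the coefficient of $1/\ln\Delta$ in the threshold for fixed $k$. The third is whether the reduction can be made deterministic.

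## Appendix A. Decoding influences (Lemma 3)

Label each vertex whose average is not regular with a coordinate of degree-$d$ influence above $\tau$. Influence is convex in the function and is at most $1$. So across at least a $\tau/2$ fraction of the edges at this vertex, the corresponding coordinate has influence at least $\tau/2$.

The degree-$d$ influences of a $[0,1]$-valued function sum to at most $d$. Each of the given functions therefore has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label its vertex with a uniformly random one, if there is any.

If the averages are irregular with probability $\theta$, this labeling satisfies in expectation at least a fraction $\theta\cdot\frac\tau2\cdot\frac\tau{2d}$ of the edges. Hence $\theta\le4d\eta/\tau^2$. ∎

## Appendix B. The negative moment bound (Lemma 4)

Write $\nu(z)=P(\bar z)$. By (1) and the independence of the coordinates, $A(x)=P(\rho\omega)$, where $\omega$ is uniform in $\{\pm1\}^L$ and $\rho^2=\frac\beta{1-\beta}$.

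Choose $\kappa\in(\rho,1)$ so that $\varrho=\rho/\kappa$ satisfies $\varrho^2(1+s)\le1-1/p$. Let $g$ be standard Gaussian in $\mathbb R^L$, and put $h(g)=P(\kappa g)$. Then $\mathbb Eh=\mu$ and $U_\varrho h(g)=P(\rho g)$. Let $\tilde h$ be $h$ truncated to $[0,1]$, and let $\xi>0$ be small.

The value $P(\kappa\bar z)$ is the expectation of $\nu$ after each coordinate of $z$ is resampled with probability $1-\kappa$. It therefore lies in $[0,1]$. Theorem 1, applied to the distance from $[0,1]$, gives $\mathbb E|h-\tilde h|\le\xi$ for suitable $d,\tau$. In particular $\mathbb E\tilde h^{1/p}\ge\mathbb E\tilde h\ge\mu-\xi$.

The function $\psi(t)=\max\{t,\zeta\}^{-s}$ has Lipschitz constant $\ell=s\zeta^{-s-1}$. Using in turn Theorem 1, the fact that $U_\varrho$ contracts $L^1$, and Theorem 2, we get
$$\mathbb E\psi(A)\le\mathbb E\psi(U_\varrho h)+\ell\xi\le\mathbb E\psi(U_\varrho\tilde h)+2\ell\xi\le(\mu-\xi)^{-ps}+2\ell\xi.$$
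For $\xi$ small enough, the right side is at most $\mu^{-ps}+\zeta$, uniformly over $\mu\in[\zeta,1]$. ∎

## Appendix C. The inequality for Steiner systems (Lemma 5)

The idea is to realize the functions $g_{B,i}$, up to a small error, in a game where the colors hold independent strings and every block picks one winner.

Write $f_{B,i}(x)=P_{B,i}(\chi(x_1),\dots,\chi(x_L))$. By uniqueness of the expansion, $\sum_{i\in B}P_{B,i}=1$ identically. Draw independent $\beta$-biased strings $z^1,\dots,z^k\in\{0,1\}^L$. For each block $B$ and each $l\in[L]$, put
$$Y_{B,l}=\rho\sum_{j\in B}\bar z^{\,j}_l\,e_j,\qquad Q_{B,i}=P_{B,i}(Y_{B,1},\dots,Y_{B,L}).$$
Given $z^i$, the vectors $Y_{B,1},\dots,Y_{B,L}$ are independent with means $\rho\bar z^{\,i}_le_i$. By (1), these are also the conditional means of the $\chi(x_l)$ under $\mathcal C_{B,i}^{\otimes L}$. Since $P_{B,i}$ is multi-affine,
$$\mathbb E[Q_{B,i}\mid z^i]=g_{B,i}(z^i).\tag{10}$$

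The covariance of $Y_{B,l}$ is $\kappa^2\,\mathrm{Id}$, where
$$\kappa^2=\rho^2\frac R{R-1}=\frac{\beta R}{1-\beta}<1.$$
This is where $\beta<\frac1{R+1}$ is used. Thus $Y_{B,l}/\kappa$ is an ensemble.

As in Appendix B, $P_{B,i}(\kappa\chi(x_1),\dots,\kappa\chi(x_L))$ is an average of values of $f_{B,i}$, so it is non-negative. Given $\xi>0$, Theorem 1 applied to the negative part yields $\mathbb E(Q_{B,i})_-\le\xi$ for suitable $d,\tau$.

Let $n_B=\sum_{j\in B}(Q_{B,j})_-$ and $\tilde Q_{B,i}=(Q_{B,i})_+/(1+n_B)$. The numbers $\tilde Q_{B,i}$, $i\in B$, form a probability vector, and $\sum_i|\tilde Q_{B,i}-Q_{B,i}|=2n_B$. Put $\tilde g_{B,i}(z^i)=\mathbb E[\tilde Q_{B,i}\mid z^i]$. By (10),
$$\mathbb E|\tilde g_{B,i}-g_{B,i}|\le2R\xi.\tag{11}$$

Given all the strings, let each block $B$ independently pick a winner $i\in B$ with probability $\tilde Q_{B,i}$. For $i\in H$, let $\mathcal E_i$ be the event that $i$ wins every block $B\ni i$ with $|B\cap H|\ge2$. Any two colors of $H$ share such a block, so the events $\mathcal E_i$ are disjoint.

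Two blocks through $i$ have no other color in common, so their winners are independent given $z^i$. Therefore
$$\sum_{i\in H}\mathbb E\prod_{B\ni i,\ |B\cap H|\ge2}\tilde g_{B,i}(z^i)=\sum_{i\in H}\Pr[\mathcal E_i]\le1.$$
There are at most $k^2$ factors in total, and both $g_{B,i}$ and $\tilde g_{B,i}$ take values in $[0,1]$. By (11), replacing $\tilde g$ by $g$ changes the left side by at most $2Rk^2\xi$. Taking $\xi=\zeta/(2Rk^2)$ proves the lemma. ∎
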